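# Half of the Attributes Are Necessary and Sufficient for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many attributes of each training example must be read in order to learn a correctly specified logistic regression when the distribution of the attributes is unknown. With $d$ attributes in all, a learner that reads at most $d/2$ of them per example retains a positive worst-case excess risk, however large the sample. Reading $\lceil d/2\rceil+1$ attributes at random makes the excess risk vanish. Two further results accompany this threshold. First, every analytic link function requires $(1-1/r)d+O(1)$ attributes, where $r\in\{1,2,\dots,\infty\}$ is the least number of exponentials needed to write the link as a ratio of exponential polynomials. In particular, probit regression requires all $d$ attributes. Second, a stochastic approximation algorithm learns logistic regression from $\lceil d/2\rceil+1$ attributes at a rate that does not depend on the dimension.

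*Keywords:* Generalized Linear Models, Limited Attribute Observation, Missing Data, Minimax Risk, Exponential Polynomials.

## 1. Introduction

*Limited attribute observation* is a model of learning in which only $k$ of the $d$ attributes of each training example can be read, although the learned predictor is evaluated on complete examples. It goes back to Ben-David and Dichterman (1998) and describes, for instance, a medical study in which each patient agrees to only a few tests.

For least squares, two attributes per example give arbitrary accuracy (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). Hazan and Koren also treat analytic losses, but they read a number of attributes that is bounded only in expectation. Bullins et al. (2016) showed that a hard budget imposes a positive *precision limit* for the absolute and hinge losses. They gave a general upper bound on this limit and left open the case of other losses, including the logistic loss.

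We ask for which budgets the precision limit of a correctly specified regression model is zero, with no assumption on the attributes beyond boundedness. Theorem 1 answers this for logistic regression: the limit is positive if $k\le d/2$ and zero if $k\ge d/2+1$. Logistic regression can therefore be learned to any accuracy without a single complete example. The lower bound allows adaptive queries and arbitrary predictors, while the upper bound uses random queries and a linear predictor.

Two more results build on this threshold. The first classifies all analytic links (Theorem 2). The fraction of attributes that must be read always converges to one of
$$0,\quad \tfrac12,\quad \tfrac23,\quad \tfrac34,\quad\dots,\quad 1,$$
and each of these values occurs. The logistic and probit links, which are often treated as interchangeable, have fractions $1/2$ and $1$.

The second is an efficient algorithm (Theorem 3). It weights the logistic score so that it becomes a sum of exponentials, a device that Huang and Wang (2001) used for measurement error. The factorization of an exponential over coordinates has also been used under independent corruption by van der Maaten et al. (2013) and Goel et al. (2019). Choudhury et al. (2026) study minimax rates for logistic regression with an unknown covariate distribution and randomly missing entries. When entries are missing independently, complete examples have positive probability, so consistency is not in question. Under a hard budget $k<d$, they never occur.

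Section 2 describes the model, and Section 3 states the learning problem as a game. Section 4 gives the logistic threshold, Section 5 treats general links, and Section 6 presents the algorithm. Section 7 covers other response distributions and misspecification. Proofs appear in the Appendix.

## 2. Limited Attribute Observation in Generalized Linear Models

### 2.1 Generalized Linear Models

Fix $d\ge2$ and $B>0$. The attribute vector $X$ has an unknown distribution $\mu$ on the Euclidean unit ball of $\mathbb R^d$. Given $X$, the response $Y$ has distribution $P_{\beta^\top X}$. The family $\{P_u:|u|\le B\}$ is known, and $\beta$ is an unknown element of
$$\mathcal W=\{w\in\mathbb R^d:\|w\|\le B\}.$$

Until Section 7 the response is binary, with $P_u(Y=1)=F(u)=1-P_u(Y=0)$. We call $F$ the link.

**Assumption 1.** The link $F$ is real analytic on an open interval containing $[-B,B]$. On $[-B,B]$ it satisfies $0<F<1$ and $F'>0$.

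**Example 1 (Logistic regression).** The link is $\sigma(u)=e^u/(1+e^u)$.

**Example 2 (Probit regression).** The link is the standard normal distribution function.

Assumption 1 gives constants $c_0,C_0>0$ such that
$$c_0(u-v)^2\le \mathrm{KL}(P_u\|P_v)\le C_0(u-v)^2\qquad\text{for }u,v\in[-B,B].\tag{1}$$

### 2.2 Limited Attribute Observation

The learner receives $n$ independent examples in sequence. For each one it sees the response and reads at most $k$ attributes. Each query may depend on everything seen so far, including earlier answers from the same example. We write $[d]=\{1,\dots,d\}$, and $x_S$ denotes the restriction of $x$ to $S\subseteq[d]$.

### 2.3 Question of Interest

The gradient of the squared loss is a sum of terms that each involve at most two attributes, which is why two attributes suffice for least squares. The logistic score $(y-\sigma(w^\top x))x$ has no such decomposition. Replacing $\sigma$ by a polynomial produces one, but leaves a bias that more data cannot remove. Our question is whether some other method avoids this bias, and how many attributes it needs.

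## 3. Problem Setup

**Actions and Payoff.** The statistician chooses a learner with budget $k$, which outputs an arbitrary conditional distribution $\hat q(\cdot\mid x)$. Nature chooses $(\mu,\beta)$. The statistician pays the excess logarithmic loss
$$\mathcal E(\hat q;\mu,\beta)=\mathbb E_{X\sim\mu}\,\mathrm{KL}\big(P_{\beta^\top X}\,\|\,\hat q(\cdot\mid X)\big).$$
A vector $w\in\mathcal W$ is identified with the predictor $x\mapsto P_{w^\top x}$.

**Value of the Game.** The minimax risk and the precision limit are
$$R_n(k,d)=\inf_{\text{learners}}\ \sup_{\mu,\beta}\ \mathbb E\,\mathcal E(\hat q;\mu,\beta),\qquad R(k,d)=\lim_{n\to\infty}R_n(k,d).$$
The limit exists because $R_n$ is nonincreasing in $n$. It is nonincreasing in $k$, and maximum likelihood gives $R(d,d)=0$. The number of attributes that the model requires is
$$\kappa(d)=\min\{k:R(k,d)=0\}.$$

## 4. Half of the Attributes Are Necessary and Sufficient

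**Theorem 1.** *For logistic regression with any $B>0$ and $d\ge2$,*
$$R(k,d)>0\quad\text{if }k\le d/2,\qquad\qquad R(k,d)=0\quad\text{if }k\ge d/2+1.$$
*Thus $\kappa(d)=d/2+1$ for even $d$, and $\kappa(d)\in\{(d+1)/2,(d+3)/2\}$ for odd $d$.*

*Proof.* Appendix A.1. ∎

The upper bound comes from the fact that the logistic odds factor over the attributes. For every $S\subseteq[d]$,
$$\mathbb E\Big[Ye^{-\beta_S^\top X_S}-(1-Y)e^{\beta_{S^c}^\top X_{S^c}}\,\Big|\,X\Big]=0.\tag{2}$$
A positive example enters (2) only through $X_S$, and a negative example only through $X_{S^c}$. The two classes can therefore divide the attributes between them. One more attribute lets us multiply (2) by any coordinate of $X$, which gives enough equations to learn the predictor.

The lower bound uses exchangeable binary attributes in dimension $2k$. For each slope, nature has $k+1$ free parameters, and the learner's observations depend on only $k+1$ moments. The map from parameters to moments is invertible. Nature can therefore change the slope slightly and adjust the attribute distribution to hide the change.

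## 5. Guidance on Choosing $k$ for Other Links

### 5.1 Additional Notation

For a finite set $\Lambda\subset\mathbb C$, let $\mathcal P_\Lambda$ be the space of exponential polynomials
$$u\mapsto\sum_{\lambda\in\Lambda}c_\lambda(u)e^{\lambda u},$$
where each $c_\lambda$ is a complex polynomial. The *exponential rank* $r$ of $F$ is the least size of a set $\Lambda$ for which
$$C(u)F(u)=A(u)\quad\text{on }[-B,B],\qquad A,C\in\mathcal P_\Lambda,\quad C\not\equiv0.\tag{3}$$
If no such set exists, we put $r=\infty$ and $d/r=0$.

### 5.2 The Threshold for a General Link

**Theorem 2.** *Let $F$ satisfy Assumption 1 and have exponential rank $r$. There is a constant $c$, depending only on $F$ and $B$, such that for every $d\ge2$,*
$$d-\lfloor d/r\rfloor\ \le\ \kappa(d)\ \le\ d-\lfloor d/r\rfloor+c.$$
*In particular, $\kappa(d)=d$ when $r=\infty$.*

*Proof.* Appendix A.2. ∎

**Proposition 1.** *The following links have the stated ranks, and hence the stated thresholds.*

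| Link | Rank $r$ | $\kappa(d)$ |
|---|---|---|
| Rational functions, such as $\frac12+\frac{u}{4B}$ | $1$ | $O(1)$ |
| Logistic | $2$ | $d/2+O(1)$ |
| $\sigma(u)^m$ for an integer $m\ge1$ | $m+1$ | $\frac{m}{m+1}d+O(1)$ |
| Probit, complementary log-log, Cauchy | $\infty$ | $d$ |

*Proof.* Appendix A.3. ∎

For the upper bound in Theorem 2, we assign a block of about $d/r$ attributes to each exponential in (3). A suitable weight then removes each block from its own exponential.

The main work is to show that nothing does substantially better. We prove that if the budget permits learning, there is a formal estimating identity whose terms each omit $d-k$ variables. An induction on the dimension makes the space of these identities finite-dimensional, and an eigenvector argument produces a representation of the form (3). Each exponential in that representation accounts for at least $d-k$ coordinates, so $r(d-k)\le d$.

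## 6. An Algorithm for Logistic Regression

The algorithm averages (2) over random halves of the attributes. As in dropout (Srivastava et al., 2014), the index is computed on a random subset of coordinates. Here the subset has a fixed size, and the true parameter remains a zero of the expected update.

Start from $w^1=0$ and set $\gamma=Be^{-B}/(2\sqrt n)$. At step $t=1,\dots,n$, with iterate $w=w^t$ and example $(x,y)$, do the following.

i) Put $\tau=2y-1$. Let $s=\lfloor d/2\rfloor$ if $y=1$, and $s=\lceil d/2\rceil$ if $y=0$.

ii) Read the attributes in a uniformly random set $U$ of size $s+1$. For $l\in U$, compute
$$z_l=\exp\Big(-\tau\sum_{i\in U\setminus\{l\}}w_ix_i\Big).$$

iii) Set $g^t_i=0$ for $i\notin U$. For $i\in U$, set
$$g^t_i=-\frac{\tau x_i}{s+1}\Big((d-s)z_i+\sum_{l\in U\setminus\{i\}}z_l\Big).$$

iv) Let $w^{t+1}$ be the Euclidean projection of $w^t-\gamma g^t$ onto $\mathcal W$.

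The output is $\bar w=n^{-1}\sum_{t=1}^n w^t$.

**Theorem 3.** *The algorithm reads at most $\lceil d/2\rceil+1$ attributes and performs $O(d)$ operations per example. In the logistic model, for every $(\mu,\beta)$,*
$$\mathbb E\,\mathcal E(\bar w;\mu,\beta)\le\frac{2Be^B}{\sqrt n}.$$

*Proof.* Appendix A.4. ∎

## 7. Extensions

### 7.1 Other Response Distributions

Consider a generalized linear model with its canonical link,
$$P_u(dy)=e^{yu-\Psi(u)}\rho(dy).$$
Assume that $\Psi$ is finite on an open interval containing $[-B,B]$, and that the support $\mathcal Y\subseteq\mathbb R$ of $\rho$ has at least two points. The bounds in (1) still hold, because $\Psi''$ is continuous and positive.

**Theorem 4.**

*(a) If $\mathcal Y$ is finite, then $\lceil d/2\rceil\le\kappa(d)\le\lceil d/2\rceil+1$.*

*(b) If $\sum_{y\in\mathcal Y}(1+|y|)^{-1}=\infty$, which includes every uncountable $\mathcal Y$, then $\kappa(d)=2$.*

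*Proof.* Appendix A.5. ∎

Thus binomial regression needs about half of the attributes for any fixed number of trials, whereas Poisson regression needs two.

### 7.2 Misspecification

Bullins et al. (2016) allow an arbitrary joint distribution and require a linear predictor as output. The following observation shows that the upper bound in Theorem 1 does need correct specification.

**Proposition 2.** *Suppose that $(X,Y)$ may have any distribution on the unit ball times $\{0,1\}$, and that the learner must output a vector in $\mathcal W$. For every $k<d$, the minimax excess logistic loss over the best vector in $\mathcal W$ stays bounded away from zero as $n\to\infty$.*

*Proof.* Appendix A.6. ∎

## 8. Concluding Remarks

The number of attributes needed to learn a binary regression model is governed by the exponential rank of its link. Rational links need a bounded number, the logistic link needs half, and the probit link needs all of them.

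Some finer questions remain. For odd $d$, the logistic bounds differ by one attribute. Below the threshold we prove that the precision limit is positive but do not estimate its size, which can be very small. Finally, the estimator for general links is not claimed to be computationally efficient, and we have not optimized the dependence on $B$ in Theorem 3.

## Appendix A

### A.1 Proof of Theorem 1

We use the standard two-point argument for this model, as in Cesa-Bianchi et al. (2011) and Bullins et al. (2016). In all the models considered here, $u\mapsto P_u$ is injective.

**Lemma 1.** *Let $\mu,\mu'$ be finitely supported. Suppose that $(\mu,\beta)$ and $(\mu',\beta')$ give the same law to $(X_S,Y)$ whenever $|S|\le k$. Suppose also that some point $x_0$ has positive mass under both distributions, with $\beta^\top x_0\ne\beta'^\top x_0$. Then $R(k,d)>0$.*

*Proof.* Condition on the learner's internal randomness, its past observations and the current response. A sequence of queries and answers $(i_1,a_1),\dots,(i_l,a_l)$ consistent with its strategy occurs exactly when $X_{i_1}=a_1,\dots,X_{i_l}=a_l$. Since $l\le k$, this event has the same conditional probability in the two models. By induction over the examples, $\hat q$ has the same law in both.

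Write $P=P_{\beta^\top x_0}$ and $P'=P_{\beta'^\top x_0}$. Pinsker's inequality and the triangle inequality give $\mathrm{KL}(P\|q)+\mathrm{KL}(P'\|q)\ge\mathrm{TV}(P,P')^2$ for every $q$. Hence, for all $n$,
$$R_n(k,d)\ge\tfrac12\min\{\mu(x_0),\mu'(x_0)\}\,\mathrm{TV}(P,P')^2>0.\qquad∎$$

*Proof of Theorem 1.* The upper bound follows from Theorem 3. For the lower bound it suffices to take $d=2k$, since further attributes can be set to zero.

Let $0<b\le B/(2k)$, and let $a_0,\dots,a_k>0$ satisfy $\sum_l a_l\cosh(lb)=1$. Draw $J\in\{-k,\dots,k\}$ with
$$\Pr(J=0)=a_0,\qquad \Pr(J=l)=\tfrac12a_{|l|}e^{bl}\quad(l\ne0).$$
Given $J$, draw $Z$ uniformly from the vectors in $\{-1,1\}^{2k}$ with coordinate sum $2J$. Let $Y$ be an independent fair bit, and put $X=(2Y-1)Z/\sqrt{2k}$.

The odds of $Y=1$ given $X=z/\sqrt{2k}$ are
$$\frac{\Pr(Z=z)}{\Pr(Z=-z)}=\exp\Big(b\sum_i z_i\Big).$$
This is a logistic model with $\beta=b\sqrt{2k}\,(1,\dots,1)$, and $\|\beta\|=2kb\le B$.

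Given $J$, the probability that $k$ specified coordinates of $Z$ equal a specified pattern with $i$ plus signs is
$$\frac{(k+J)_i\,(k-J)_{k-i}}{(2k)_k},$$
where $(\cdot)_i$ is the falling factorial. This is a polynomial of degree $k$ in $J$. The laws of $(X_S,Y)$ with $|S|\le k$ therefore depend only on $\mathbb EJ^0,\dots,\mathbb EJ^k$.

Since $\mathbb Ee^{tJ}=\sum_l a_l\cosh(l(b+t))$, the vector of these moments is $H(b)a$, where
$$H(b)_{il}=\frac{d^i}{db^i}\cosh(lb),\qquad 0\le i,l\le k.$$
The function $\cosh(lb)$ is a polynomial of degree exactly $l$ in $\cosh b$. By the chain rule for Wronskians, $\det H(b)$ is a nonzero constant times $(\sinh b)^{k(k+1)/2}$. Thus $H(b)$ is invertible for every $b>0$.

For $b'<b$ sufficiently close to $b$, the vector $a'=H(b')^{-1}H(b)a$ is positive. Its zeroth moment equation is the required normalization. The pairs $(a,b)$ and $(a',b')$ have the same moments up to order $k$, and both give full support on the scaled cube. Lemma 1 applies with $x_0=(1,\dots,1)/\sqrt{2k}$. ∎

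### A.2 Proof of Theorem 2

We prove the lower bound for any finite response set $\mathcal Y$, assuming that each $p_y(u)=P_u(Y=y)$ is analytic near $[-B,B]$. In this generality, let $r$ be the least size of a set $\Lambda$ for which
$$\sum_{y\in\mathcal Y}G_y(u)p_y(u)=0\quad\text{on }[-B,B],\qquad G_y\in\mathcal P_\Lambda\text{ not all zero}.\tag{4}$$
For a binary response, (4) is equivalent to (3) through $A=G_0$ and $C=G_0-G_1$.

Fix an integer $j\ge1$. Let $V^d$ be the space of complex formal power series in $t_1,\dots,t_d$ in which every monomial omits at least $j$ of the variables. In particular, $V^d=\{0\}$ if $d<j$.

For an integer $N$, let $K_N^d$ be the space of tuples $(f_y)_{y\in\mathcal Y}$ such that each $f_y\in V^d$ has degree at most $N$ in each variable and
$$\sum_y f_y(t)\,p_y(t_1+\dots+t_d)\equiv0\pmod{t_1^{N+1},\dots,t_d^{N+1}}.\tag{5}$$
Here $p_y$ stands for its Taylor series at zero. Define $K^d_\infty$ in the same way, with no degree bound and with exact equality in (5). Deleting all monomials with an exponent above $M$ maps $K_N^d$ into $K_M^d$ whenever $M\le N\le\infty$. We call this map truncation.

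**Lemma 2.** *If $d<rj$, then $K_N^d=\{0\}$ for all sufficiently large finite $N$.*

*Proof.* We use induction on $d$. The claim is immediate for $d<j$. Let $j\le d<rj$, and use the induction hypothesis to choose $M$ such that $K_M^{d'}=\{0\}$ for every $d'<d$.

*Step 1: truncation $K_N^d\to K_M^d$ is injective for $M\le N\le\infty$.* Suppose that a nonzero tuple $(f_y)$ has zero truncation. For every monomial $t^\alpha$ occurring in the tuple, the set $T(\alpha)=\{i:\alpha_i>M\}$ is then nonempty. Choose an inclusion-minimal set $T$ among these sets. Among the occurring monomials with $T(\alpha)=T$, choose one that minimizes $\sum_{i\in T}\alpha_i$.

Let $g_y$ be the coefficient of $t_T^{\alpha_T}$ in $f_y$, truncated at degree $M$ in each variable outside $T$. The tuple $(g_y)$ is nonzero. Since $\alpha_i\ge1$ for all $i\in T$, the omitted variables of each contributing monomial lie outside $T$. Hence $g_y\in V^{d-|T|}$.

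Now let $\alpha'_T\le\alpha_T$ coordinatewise, with $\alpha'_T\ne\alpha_T$. The coefficient of $t_T^{\alpha'_T}$ in each $f_y$ vanishes after the same truncation. Otherwise there would be an occurring monomial whose set of large exponents is a proper subset of $T$, or is $T$ with a smaller total degree on $T$.

Extracting the coefficient of $t_T^{\alpha_T}$ in (5) therefore gives
$$\sum_y g_y\,p_y\Big(\sum_{i\notin T}t_i\Big)\equiv0\pmod{t_i^{M+1},\ i\notin T}.$$
So $(g_y)$ is a nonzero element of $K_M^{d-|T|}$, contrary to the choice of $M$.

*Step 2: passage to formal series.* By Step 1, each truncation $K_{N+1}^d\to K_N^d$ with $N\ge M$ is injective. The dimensions are nonincreasing, so these maps are eventually bijective. Suppose that the lemma fails. The limiting dimension is then positive, and successive extension of a nonzero tuple gives a nonzero element of $K_\infty^d$. Step 1 also shows that $K_\infty^d$ is finite-dimensional.

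*Step 3: a common eigenvector.* This step uses the classical argument that finite-dimensional translation-invariant spaces consist of exponential polynomials (Anselone and Korevaar, 1964).

Each partial derivative $\partial_i$ preserves $V^d$, and $\partial_i-\partial_d$ annihilates $p_y(t_1+\dots+t_d)$. The operators $\partial_i-\partial_d$ therefore act on $K_\infty^d$, component by component. They commute, so they have a common eigenvector $(f_y)\neq0$. Let $a_i$ be the eigenvalues, with $a_d=0$.

Each $e^{-a^\top t}f_y$ is annihilated by all the operators $\partial_i-\partial_d$. After a linear change of variables, this shows that
$$f_y(t)=e^{a^\top t}G_y(t_1+\dots+t_d)$$
for formal series $G_y$ in one variable. These series are not all zero, and $\sum_yG_yp_y=0$.

*Step 4: counting exponentials.* Let $T\subseteq[d]$ have size $d-j+1$. Every monomial in $V^d$ omits a variable of $T$, so $\prod_{i\in T}\partial_i$ annihilates $f_y$. Writing $D$ for differentiation in one variable, we get
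$$\prod_{i\in T}(D+a_i)\,G_y=0.$$
Let $\Pi$ be the greatest common divisor of the polynomials $\prod_{i\in T}(z+a_i)$ over all such $T$. Bézout's identity gives $\Pi(D)G_y=0$. Thus each $G_y$ is the Taylor series of an element of $\mathcal P_\Lambda$, where $\Lambda$ is the set of roots of $\Pi$.

If $\lambda\in\Lambda$, at least $j$ indices satisfy $a_i=-\lambda$, since otherwise some $T$ would avoid all of them. Hence $|\Lambda|\le d/j<r$. By analyticity, the formal identity $\sum_yG_yp_y=0$ holds on $[-B,B]$. This contradicts the definition of $r$. ∎

The next result converts Lemma 2 into two indistinguishable distributions.

**Proposition 3.** *If $k<d$ and $r(d-k)>d$, then $R(k,d)>0$.*

*Proof.* Apply Lemma 2 with $j=d-k$, and fix $N\ge1$ with $K_N^d=\{0\}$. For $h\ge0$, define
$$\pi_h(z)=\prod_{l=0}^N(z-lh),\qquad \mathcal A_h=\mathbb R[t_1,\dots,t_d]\big/\big(\pi_h(t_1),\dots,\pi_h(t_d)\big).$$
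The monomials with all exponents at most $N$ form a basis of every $\mathcal A_h$. Let $V$ be the span of the basis monomials that involve at most $k$ variables. For $h>0$, evaluation identifies $\mathcal A_h$ with the functions on $\{0,h,\dots,Nh\}^d$. It identifies $V$ with the span of the functions of at most $k$ coordinates.

Let $M_h$ be the matrix of multiplication by $t_1+\dots+t_d$ in this basis. Its entries are polynomials in $h$. The matrix $M_0$ is nilpotent, so it has arbitrarily small norm in a suitable operator norm. The Taylor series $p_y(M_h)$ therefore converges uniformly for small $h$. It is continuous in $h$ and represents multiplication by $p_y(t_1+\dots+t_d)$.

Consider the linear map
$$V^{\mathcal Y}\to\mathcal A_h,\qquad (f_y)\mapsto\sum_y p_y(M_h)f_y.\tag{6}$$
It is injective at $h=0$ because $K_N^d=\{0\}$. By continuity, it is injective for all sufficiently small $h>0$.

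Put $b=B/\sqrt d$ and $\beta=(b,\dots,b)$. Fix such an $h$, small enough that $\Omega=\{0,h/b,\dots,Nh/b\}^d$ lies in the unit ball. Regard $V$ as a space of functions on $\Omega$ through $t=bx$. For $w\in\mathcal W$, define $L_w:\mathbb R^\Omega\to(V^{\mathcal Y})^*$ by
$$(L_w\nu)\big((f_y)\big)=\sum_{x\in\Omega}\nu(x)\sum_y f_y(x)p_y(w^\top x).$$
The adjoint of $L_\beta$ is (6), so $L_\beta$ is surjective. For $w$ near $\beta$, the map $L_w$ therefore has a right inverse $L_w^+$ that depends continuously on $w$.

Let $\mu$ be uniform on $\Omega$, and set
$$\beta'=(1-\varepsilon)\beta,\qquad \mu'=\mu+L_{\beta'}^+(L_\beta-L_{\beta'})\mu.$$
For small $\varepsilon>0$, every entry of $\mu'$ is positive, and $L_{\beta'}\mu'=L_\beta\mu$. Testing this equality with $f_y=1$ for all $y$ shows that $\mu'$ is a probability distribution. Testing it with indicators shows that the laws of $(X_S,Y)$ agree for $|S|\le k$. Lemma 1 applies at any nonzero point of $\Omega$. ∎

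*Proof of Theorem 2.* If $k<d-\lfloor d/r\rfloor$, then $d-k>d/r$, and Proposition 3 gives the lower bound. The upper bound is trivial for $r=\infty$. Assume that $r<\infty$, and fix a representation (3) with $|\Lambda|=r$.

*Step 1: an estimating function.* Write $C=QC_1$, where $Q$ is the monic real polynomial whose roots are the zeros of $C$ in $[-B,B]$, counted with multiplicity. Let $m=\deg Q$. Then $C_1$ is continuous and has no zeros on $[-B,B]$.

Choose complex polynomials $P$ and $E$ such that
$$|P(v)C_1(v)-1|\le\tfrac14\quad\text{for }v\in[-B,B],$$
$$|E(z)e^{-z}-1|\le\tfrac14\quad\text{for }z\in\mathbb C,\ |z|\le B\max_{\lambda\in\Lambda}|\lambda|.$$
The first exists by the Weierstrass theorem, and the second can be a Taylor polynomial. Neither depends on $d$.

Partition $[d]$ into blocks $(S_\lambda)_{\lambda\in\Lambda}$, each of size at least $\lfloor d/r\rfloor$. For $w\in\mathcal W$, put
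$$v=w^\top x,\qquad \ell=\sum_{\lambda\in\Lambda}\lambda\,w_{S_\lambda}^\top x_{S_\lambda},$$
and define
$$\psi_w(x,y)=\operatorname{Re}\Big[Q(v)P(v)E(\ell)e^{-\ell}\big(A(v)-yC(v)\big)\Big]\,x.$$
Since $\sum_i|w_ix_i|\le B$, we have $|\ell|\le B\max_\lambda|\lambda|$. Using $A=FC$, we obtain
$$\mathbb E[\psi_w(X,Y)\mid X=x]=W_w(x)\big(F(w^\top x)-F(\beta^\top x)\big)x,$$
where
$$W_w(x)=Q(v)^2\operatorname{Re}\big[P(v)C_1(v)E(\ell)e^{-\ell}\big]\ge\tfrac7{16}Q(v)^2.\tag{7}$$
Let $\Gamma(w)=\mathbb E\,\psi_w(X,Y)$. Because $F$ is increasing, $\Gamma(w)^\top(w-\beta)\ge0$ for every $w\in\mathcal W$.

*Step 2: estimating $\Gamma$ within the budget.* Each coordinate of $\psi_w$ is the real part of a finite sum of terms of the form
$$(\text{polynomial in }w\text{ and }y)\times(\text{monomial in }x)\times e^{\lambda v-\ell}.$$
The degrees of the monomials are bounded by a constant $c$ that depends only on $A,C,Q,P,E$. The factor $e^{\lambda v-\ell}$ does not involve $x_{S_\lambda}$. Each term therefore involves a set $T$ of at most $k=d-\lfloor d/r\rfloor+c$ attributes, and $T$ does not depend on $w$. If $k\ge d$ there is nothing to prove, so assume $k<d$.

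Read a uniformly random set $U$ of $k$ attributes from each example. Multiply each term by $\mathbf 1\{T\subseteq U\}/\Pr(T\subseteq U)$ and average over the sample. This gives an unbiased estimate $\hat\Gamma(w)$ for all $w$ at once.

The summands are independent and identically distributed. They are bounded and Lipschitz in $w$, with constants independent of $(\mu,\beta)$. The maximal inequality for bounded Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives
$$\mathbb E\,\eta=O(n^{-1/2}),\qquad\text{where }\eta=\sup_{w\in\mathcal W}\|\hat\Gamma(w)-\Gamma(w)\|.$$
Here and below, implied constants depend only on $F$, $B$ and $d$.

*Step 3: the estimator.* We solve the variational inequality for $\hat\Gamma$ in the form due to Minty (1962). Let
$$\hat\beta\in\arg\max_{z\in\mathcal W}\ \min_{w\in\mathcal W}\ \hat\Gamma(w)^\top(w-z).$$
At $z=\beta$ the inner minimum is at least $-2B\eta$. Consequently,
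$$\Gamma(w)^\top(w-\hat\beta)\ge-4B\eta\qquad\text{for every }w\in\mathcal W.$$

Take $w=\beta+s(\hat\beta-\beta)$ with $s\in[1/3,2/3]$. For a fresh $X\sim\mu$, write $u=\beta^\top X$ and $\delta=(\hat\beta-\beta)^\top X$. By (7),
$$\tfrac7{16}\,s(1-s)\Big(\min_{[-B,B]}F'\Big)\,\mathbb E_X\big[Q(u+s\delta)^2\delta^2\big]\le4B\eta.\tag{8}$$
The coefficient of $s^m$ in $Q(u+s\delta)$ is $\delta^m$. All norms on polynomials of degree at most $m$ are equivalent, so
$$\int_{1/3}^{2/3}Q(u+s\delta)^2\,ds\ge c_m\delta^{2m}$$
for a constant $c_m>0$. Integrating (8) over $s$ gives $\mathbb E_X\delta^{2m+2}=O(\eta)$. Jensen's inequality and (1) now yield
$$\mathbb E\,\mathcal E(\hat\beta;\mu,\beta)=O\big(n^{-1/(2m+2)}\big),$$
uniformly over $(\mu,\beta)$. Hence $R(k,d)=0$. ∎

### A.3 Proof of Proposition 1

When $|\Lambda|=1$, the exponential cancels in (3). The links of rank one are therefore exactly the rational links.

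The formula $\sigma(u)^m=e^{mu}/(1+e^u)^m$ shows that $\sigma^m$ has rank at most $m+1$. Suppose that (3) holds for this link with $|\Lambda|\le m$. By analytic continuation, $C$ vanishes to order at least $m$ at every odd multiple of $\pi\sqrt{-1}$.

Write $C$ as the sum of its nonzero terms $c_\lambda(u)e^{\lambda u}$. There are at most $m$ of them, so their Wronskian vanishes at each of those points. These terms are linearly independent analytic functions, so their Wronskian is an exponential times a nonzero polynomial. It has only finitely many zeros, which is a contradiction. Thus the rank is $m+1$, and the case $m=1$ is the logistic link.

A ratio of exponential polynomials is meromorphic on $\mathbb C$, with order of growth at most one. The probit link is entire of order two. The complementary log-log link $1-\exp(-e^u)$ is entire of infinite order. The Cauchy link $\frac12+\frac1\pi\arctan u$ has branch points. None of these can satisfy (3). ∎

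### A.4 Proof of Theorem 3

The attribute count is immediate. A step takes $O(d)$ operations if $\sum_{i\in U}w_ix_i$ and $\sum_{l\in U}z_l$ are each computed once. Since $z_l\le e^B$ and $s+1\ge d/2$,
$$\|g^t\|\le\frac{d}{s+1}e^B\|x\|\le2e^B.$$

To compute the mean of $g^t$, draw $L$ uniformly from $U$ and put $S=U\setminus\{L\}$. Then $S$ is a uniform set of size $s$, and $L$ is uniform on $S^c$ given $S$. Let $\tilde x$ equal $x$ on $S$, equal $(d-s)x_L$ in coordinate $L$, and vanish elsewhere. For fixed $(w,x,y)$,
$$g^t=\mathbb E[-\tau z_L\tilde x\mid U],\qquad z_L=e^{-\tau w_S^\top x_S},\qquad \mathbb E[\tilde x\mid S]=x.$$
It follows that
$$\mathbb E[g^t\mid w,x,y]=-\tau\,\mathbb E_{|S|=s}\big[e^{-\tau w_S^\top x_S}\big]\,x.$$

Put $u=\beta^\top x$, $v=w^\top x$ and $\omega=\mathbb E_{|S|=\lfloor d/2\rfloor}\,e^{-w_S^\top x_S}$. The last display equals $-\omega x$ when $y=1$. Taking complements shows that it equals $e^v\omega x$ when $y=0$. Therefore
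$$\mathbb E[g^t\mid w,x]=\omega\big((1-\sigma(u))e^v-\sigma(u)\big)x=\omega(1+e^v)\big(\sigma(v)-\sigma(u)\big)x.$$

Let $\theta=\lfloor d/2\rfloor/d$. The partial index $w_S^\top x_S$ in the definition of $\omega$ has mean $\theta v$, so Jensen's inequality gives
$$\omega(1+e^v)\ge e^{-\theta v}+e^{(1-\theta)v}\ge1.$$
The function $v\mapsto\mathrm{KL}(P_u\|P_v)$ is convex, vanishes at $u$, and has derivative $\sigma(v)-\sigma(u)$. Hence
$$\mathbb E[g^t\mid w,x]^\top(w-\beta)\ge\big(\sigma(v)-\sigma(u)\big)(v-u)\ge\mathrm{KL}(P_u\|P_v).\tag{9}$$

Projected gradient descent started at zero satisfies (Zinkevich, 2003)
$$\sum_{t=1}^n(g^t)^\top(w^t-\beta)\le\frac{B^2}{2\gamma}+\frac\gamma2\sum_{t=1}^n\|g^t\|^2\le2Be^B\sqrt n.$$
Taking expectations, applying (9), and using the convexity of $w\mapsto\mathcal E(w;\mu,\beta)$ completes the proof. ∎

### A.5 Proof of Theorem 4

*Part (a).* An identity (4) with $|\Lambda|=1$ would make the functions $e^{yu}$, $y\in\mathcal Y$, linearly dependent over the polynomials. This is impossible, so $r\ge2$. Proposition 3 gives $R(k,d)>0$ for $k<d/2$.

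For the upper bound, choose $y_0<y_1$ in $\mathcal Y$, with masses $\rho_0,\rho_1$. Keep an example with response $y_i$ with probability $\min(\rho_0,\rho_1)/\rho_i$, and discard examples with any other response. The retained examples follow a logistic model with parameter $(y_1-y_0)\beta$.

Given $X$, the retention probability is at least a constant $c_1>0$. The retained sample size therefore tends to infinity in probability, uniformly over $(\mu,\beta)$. Moreover, the retained attribute distribution is at least $c_1\mu$ as a measure. Apply Theorem 3 with radius $(y_1-y_0)B$, and divide its output by $y_1-y_0$. The bounds in (1), applied to the two models, show that the excess risk tends to zero uniformly.

*Part (b), upper bound.* We first show that the functions $u\mapsto\mathbb E_{P_u}\varphi(Y)$, with $\varphi$ bounded and measurable, are dense in $C[-B,B]$. The argument is the usual one for the Müntz–Szász theorem (Rudin, 1987, Chapter 15).

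Let $\nu$ be a finite signed measure that annihilates all these functions. The entire function
$$\zeta(z)=\int_{-B}^Be^{zu-\Psi(u)}\,\nu(du)$$
then vanishes $\rho$-almost everywhere, and hence on $\mathcal Y$. The functions $e^{-Bz}\zeta(z)$ and $e^{-Bz}\zeta(-z)$ are bounded on the right half-plane. The zeros of a nonzero bounded holomorphic function on that half-plane satisfy $\sum\operatorname{Re}z/(1+|z|^2)<\infty$. A nonzero entire function also has finitely many zeros in $[-1,1]$. The assumption on $\mathcal Y$ therefore forces $\zeta\equiv0$, so $\nu=0$. Density follows from the Hahn–Banach theorem.

Given $\varepsilon>0$, choose a bounded $\varphi$ with $|\mathbb E_{P_u}\varphi(Y)-u|\le\varepsilon$ on $[-B,B]$. We regress $\varphi(Y)$ on $X$ using two attributes, as in Cesa-Bianchi et al. (2011). For independent uniform indices $I,J\in[d]$, the vector
$$\big(d\,w_IX_I-\varphi(Y)\big)\,d\,X_J\,\mathbf e_J$$
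is a bounded unbiased estimate of the gradient of $\frac12\mathbb E(w^\top X-\varphi(Y))^2$.

Let $f(X)=\mathbb E[\varphi(Y)\mid X]$. Averaged projected stochastic gradient descent returns $\bar w$ with
$$\mathbb E(\bar w^\top X-f(X))^2\le\mathbb E(\beta^\top X-f(X))^2+o(1)\le\varepsilon^2+o(1),$$
uniformly over $(\mu,\beta)$. By (1), $R(2,d)\le4C_0\varepsilon^2$. Since $\varepsilon$ is arbitrary, $R(2,d)=0$.

*Part (b), lower bound.* Let $Z_1,Z_2$ be independent and uniform on $\{-1,0,1\}$, and define
$$X^\pm=\tfrac13(Z_1+Z_2,\ \pm Z_2,\ 0,\dots,0),\qquad \beta^\pm=\tfrac B{\sqrt2}(1,\ \mp1,\ 0,\dots,0).$$
In both models the index equals $BZ_1/(3\sqrt2)$. Since $Z_2$ is symmetric, each pair $(X_i,Y)$ has the same law in both. The point $(0,\frac13,0,\dots,0)$ has positive mass in both models, and its two indices differ. Lemma 1 gives $R(1,d)>0$. ∎

### A.6 Proof of Proposition 2

Define
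$$\Delta(t)=\sum_{l=1}^d(-1)^l\binom dl\,l\,\sigma(-lt).$$
This function is analytic, and $\Delta(t)\sim-de^{-t}$ as $t\to\infty$. We can therefore choose $t_0\in(0,B/d)$ with $\Delta(t_0)\ne0$.

Start from $Z$ uniform on $\{0,1\}^d$, with $X=Z/\sqrt d$ and $\Pr(Y=1\mid Z)=\sigma(t_0\sum_iZ_i)$. For small $\varepsilon>0$, form two distributions by adding $\pm\varepsilon(-1)^{\sum_iz_i}$ to each probability $\Pr(Z=z,Y=1)$. Summing over any one coordinate removes the perturbation. As in Lemma 1, a learner with $k<d$ has the same output law under both distributions.

Both logistic risks are strictly convex and invariant under permutations of the coordinates. Their unique minimizers in $\mathcal W$ thus lie on the line $w=t\sqrt d\,(1,\dots,1)$. Their derivatives along this line at $t_0$ are $\mp\varepsilon\Delta(t_0)$, so the minimizers lie on opposite sides of $t_0$. The sum of the two excess risks is therefore continuous and positive on the compact set $\mathcal W$. Half of its minimum is a positive lower bound for every $n$. ∎
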